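# Datalog Rewritability and Linearity of Disjunctive Datalog Programs: A Proof by Complementing Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Kaminski, Nenov and Cuenca Grau that a (negation-free) disjunctive datalog program can be rewritten into datalog if and only if it can be rewritten into a linear disjunctive program, where rewritings may rename predicates. The original proof treats two translations separately, by inductions over hyperresolution derivations. We obtain both directions from one propositional lemma: once a false goal fact is fixed, the models of a program and of its transposition correspond by complementation. The proof needs no calculus and no induction. It retains the quadratic bound on the size of rewritings, at most doubles arities, and also covers weakly linear programs.

## 1 Introduction

Disjunction in rule heads lets a datalog program express incomplete knowledge, but it raises the data complexity of fact entailment from PTime to co-NP (Eiter, Gottlob, and Mannila 1997; Dantsin et al. 2001). It is therefore useful to know when a disjunctive program can be replaced by a datalog program that gives the same answers on every dataset.

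Kaminski, Nenov, and Cuenca Grau (2014a), henceforth KNC, characterised these programs in terms of *linearity*, the condition that no rule body has two intensional atoms. They translated linear disjunctive programs into datalog, and datalog programs into linear disjunctive ones, both with quadratic growth. Each translation reverses the rules of its input and records a goal in extra arguments. Their correctness argument has a soundness part and a completeness part for each translation. It normalises hyperresolution derivations and then proves invariants of their "upper portions" and of "focused" derivations.

Our contribution is a short proof of this characterisation. In Section 3 we use one version of the KNC transformation for both directions and show that it preserves the answers of *every* program, whether or not it is linear or datalog. The reason is that the ground instances of the new program fall into blocks, one for each goal fact. If the goal is true, its block is easy to satisfy. If the goal is false, its block is the original program written in contrapositive form. The characterisation then follows by counting atoms in heads and bodies.

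In Section 4 we extend the argument to weakly linear programs. The appendix contains all proofs. The only outside result needed for the characterisation is that Herbrand models suffice for entailment.

## 2 Preliminaries

We work in the setting of KNC, without function symbols or negation. A *fact* is a ground atom, and a *dataset* is a finite set of facts. A *rule* is a universally quantified implication from a conjunction of atoms (the *body*) to a disjunction of atoms (the *head*). Rules must be *safe*: each head variable occurs in the body. A *program* is a finite set of rules. It is *datalog* if no head has more than one atom. Equality has no built-in meaning, and any axioms for it count among the rules.

Every program $\mathcal P$ contains the following *standard rules* for a unary predicate $\top$ and a nullary predicate $\bot$:

- the set $\mathcal P_\top$, consisting of $Q(x_1,\dots,x_k)\to\top(x_i)$ for each predicate $Q$ of $\mathcal P$ and each $i\le k$, and of $\to\top(a)$ for each constant $a$ of $\mathcal P$;
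- the rule $\bot\to{}$, whose head is empty.

No other rule has $\top$ in its head, $\bot$ in its body, or an empty head. We do not count standard rules in the size $|\mathcal P|$.

A predicate is *IDB* if it occurs in a head in $\mathcal P\setminus\mathcal P_\top$, and *EDB* otherwise. A program is *linear* if each body has at most one IDB atom. A dataset *for* $\mathcal P$ may use any predicates of $\mathcal P$, including IDB ones, and any constants.

A program $\mathcal P'$ is a *rewriting* of $\mathcal P$ if there is an injective predicate renaming $\theta$, fixing $\bot$, such that

$$\mathcal P\cup\mathcal D\models\alpha\quad\text{iff}\quad\mathcal P'\cup\mathcal D\models\alpha\theta$$

for every dataset $\mathcal D$ for $\mathcal P$ and every fact $\alpha$ over the predicates of $\mathcal P$. The case $\alpha=\bot$ says that satisfiability is preserved, so this is the KNC definition with their notation unfolded.

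Let $\Delta$ be the set of constants in $\mathcal P\cup\mathcal D$. An *interpretation* is a set of facts over $\Delta$ that contains $\top(a)$ for all $a\in\Delta$. In particular, it satisfies $\mathcal P_\top$. A *model* of $\mathcal P\cup\mathcal D$ is an interpretation of the predicates of $\mathcal P$ that includes $\mathcal D$ and satisfies all ground instances over $\Delta$ of the rules. By Herbrand's theorem and safety, $\mathcal P\cup\mathcal D\models\alpha$ iff $\alpha$ belongs to every model. A fact with a constant outside $\Delta$ is entailed exactly when $\bot$ is, so we only need to consider facts over $\Delta$.

## 3 Characterisation of Datalog Rewritability

Consider the linear program $\mathcal P_1$ whose only non-standard rule is

$$E(x,y,z)\land A(x)\to A(y)\lor A(z).$$

Following KNC, we introduce an atom $A^A(x,u)$ with the intended meaning "$A(x)$ implies the goal $A(u)$". We collect answers in a new predicate $A'$. This suggests the datalog rules

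$$\begin{aligned}
\top(u)&\to A^A(u,u),\\
E(x,y,z)\land A^A(y,u)\land A^A(z,u)&\to A^A(x,u),\\
A(x)\land A^A(x,u)&\to A'(u).
\end{aligned}$$

The general construction is as follows.

**Definition 1.** Let $\mathcal P$ be a program, and let $\Sigma$ consist of $\bot$ and the IDB predicates of $\mathcal P$. For $Q,R\in\Sigma$, let $Q^R$ be a fresh predicate whose arity is the sum of the arities of $Q$ and $R$. For $R\in\Sigma\setminus\{\bot\}$, let $R'$ be a fresh predicate of the same arity as $R$. For all other predicates of $\mathcal P$, put $R'=R$.

The *transposition* $\mathsf T(\mathcal P)$ contains the following rules for each $R\in\Sigma$, where $\vec y,\vec z$ are disjoint vectors of distinct fresh variables:

1. the rule $\to R^R(\vec y,\vec y)$;
2. for each rule $\varphi\land\bigwedge_{j=1}^m Q_j(\vec t_j)\to\bigvee_{i=1}^n P_i(\vec s_i)$ of $\mathcal P\setminus\mathcal P_\top$, where $\varphi$ collects the body atoms with predicates outside $\Sigma$, the rule
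$$\varphi\land\bigwedge_{i=1}^n P_i^R(\vec s_i,\vec y)\to\bigvee_{j=1}^m Q_j^R(\vec t_j,\vec y),$$
whose head is replaced by $R'(\vec y)$ if $m=0$;
3. for each $Q\in\Sigma\setminus\{\bot\}$, the rule $Q(\vec z)\land Q^R(\vec z,\vec y)\to R'(\vec y)$.

Each rule is made safe by adding $\top(x)$ to its body for every head variable $x$ missing from the body. Finally, $\mathsf T(\mathcal P)$ contains the standard rules of $\mathcal P$ and those for the fresh predicates. ⋄

Item 2 applies also to $\bot\to{}$, which yields $\to\bot^R(\vec y)$. The program $\mathsf T(\mathcal P)$ has the same constants as $\mathcal P$. It can be computed in polynomial time, has size $O(|\mathcal P|^2)$, and at most doubles the maximal arity. We call a rewriting with these three bounds *quadratic*.

**Theorem 2.** *For every program $\mathcal P$, the program $\mathsf T(\mathcal P)$ is a quadratic rewriting of $\mathcal P$, with renaming $R\mapsto R'$.*

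The idea of the proof can be seen on $\mathcal P_1$ and $\mathcal D_1=\{A(a),E(a,b,c),E(b,c,c)\}$. For the goal $A(c)$, the transposed rules derive $A^A(c,c)$, $A^A(b,c)$, $A^A(a,c)$ and then $A'(c)$. For the goal $A(b)$, they derive only $A^A(b,b)$. Now make $A(x)$ true exactly when $A^A(x,b)$ was *not* derived. This gives $A(a)$ and $A(c)$, which together with the $E$- and $\top$-facts form a model of $\mathcal P_1\cup\mathcal D_1$ that omits $A(b)$. The proof applies this complementation to an arbitrary model of the transposed program.

### From Linear Programs to Datalog

Transposition turns the IDB atoms of a body into the atoms of a head. Linear rules therefore become datalog rules.

**Theorem 3.** *If $\mathcal P$ is linear, then $\mathsf T(\mathcal P)$ is a quadratic datalog rewriting of $\mathcal P$.*

### From Datalog to Linear Programs

Transposition also turns the atoms of a head into the IDB atoms of a body, so the same construction serves for the converse.

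**Example 4.** KNC illustrate this direction with the path-system rule $E(x,y,z)\land A(y)\land A(z)\to A(x)$. For the goal predicate $A$, it is transposed to

$$E(x,y,z)\land A^A(x,u)\to A^A(y,u)\lor A^A(z,u).$$

This rule is linear. So is $A(x)\land A^A(x,u)\to A'(u)$, because $A$ no longer occurs in any head. ⋄

**Theorem 5.** *If $\mathcal P$ is datalog, then $\mathsf T(\mathcal P)$ is a quadratic linear rewriting of $\mathcal P$.*

Theorems 3 and 5 give the characterisation and its consequence for complexity.

**Corollary 6.** *A program has a datalog rewriting if and only if it has a linear rewriting.*

**Corollary 7.** *Fact entailment for linear programs is PTime-complete in data complexity and ExpTime-complete in combined complexity.*

## 4 Weakly Linear Disjunctive Datalog

KNC also rewrite a class of programs that includes both the linear and the datalog ones. For this class, it suffices to transpose the predicates that disjunction can affect.

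**Definition 8.** The *disjunctive* predicates of $\mathcal P$ form the least set that contains the head predicates of a rule in $\mathcal P\setminus\mathcal P_\top$ whenever that rule has at least two head atoms or has a disjunctive predicate in its body. The program is *weakly linear* if each body has at most one atom with a disjunctive predicate.

For such a program, let $\Sigma$ consist of $\bot$ and the disjunctive predicates. Let $\mathcal P_0$ be the set of rules in $\mathcal P\setminus\mathcal P_\top$ that mention no predicate of $\Sigma$. Define $\mathsf T_w(\mathcal P)$ as in Definition 1 with this $\Sigma$, except that the rules of $\mathcal P_0$ are copied instead of transposed. ⋄

This notion of weak linearity agrees with KNC's dependency-graph definition when all rules with several head atoms have nonempty bodies. A disjunctive rule with an empty body contributes no edge to their graph, whereas we count its head predicates as disjunctive.

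**Theorem 9.** *If $\mathcal P$ is weakly linear in the sense of Definition 8, then $\mathsf T_w(\mathcal P)$ is a quadratic datalog rewriting of $\mathcal P$.*

## 5 Related Work

The characterisation, the goal-indexed predicates $Q^R$ and their reading as implications are all due to KNC. On linear programs, $\mathsf T$ is their map $\Xi$, apart from the primes and the bookkeeping for $\bot$. The map $\mathsf T_w$ corresponds to their $\Xi'$ in the same way. The primes are needed only for Theorem 5: the proof of Theorem 2 is unchanged if $R'=R$ throughout.

For the converse direction, KNC use a second map $\Psi$, which first expands the IDB predicates and then reverses EDB atoms as well. Theorem 5 obtains the same bounds with $\mathsf T$ in place of $\Psi$. This also avoids a small defect in the arXiv version of $\Psi$, where a rule with empty body is transposed into a rule with head $\bot$. For the satisfiable program $\{\to A(a)\}$, this produces $A'^{A'}(a,y)\to\bot$ alongside $\top(y)\to A'^{A'}(y,y)$, and the output is unsatisfiable. Definition 1 puts the goal in that head instead.

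Kaminski, Nenov, and Cuenca Grau (2014b; 2016) extended the approach to *markable* programs, which we do not treat here. The name *transposition* and the view of both translations as one operation come from this line of work. Kaminski and Cuenca Grau (2015) give a satisfiability-preserving transposition for programs with function symbols, and they explain its fresh predicates as negations of the old ones. Complementing propositional variables to turn a clause set into a Horn set is classical (Lewis 1978).

What we add is the correctness argument, which applies such a complementation separately for each goal and so dispenses with derivations. Our comparison of proofs refers to the appendix of KNC. We know of no earlier proof of the characterisation along the present lines, although we have not examined the full proofs in the follow-up papers.

## 6 Conclusion

Relative to a false goal, transposition is contraposition. This observation shows that transposition preserves the answers of every program. Since it exchanges head atoms with intensional body atoms, it maps linear programs to datalog and datalog to linear programs.

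## A Proofs for Section 3

Fix $\mathcal P$ and a dataset $\mathcal D$ for $\mathcal P$. All facts below are over $\Delta$. A *$\Sigma$-fact* is a fact whose predicate is in $\Sigma$. For $\Sigma$-facts $\beta=Q(\vec a)$ and $g=R(\vec b)$, write $\beta^g$ for $Q^R(\vec a,\vec b)$. For a fact $\alpha$ over the predicates of $\mathcal P$, write $\alpha'$ for the result of priming its predicate.

The $\top$-atoms added for safety hold in every interpretation, so we omit them. The ground instances of items 1–3 of Definition 1 then fall into *blocks*, one for each $\Sigma$-fact $g$. The block of $g$ consists of:

- **(B1)** $\to g^g$;
- **(B2)** $\varphi\land\bigwedge_i\gamma_i^g\to\bigvee_j\beta_j^g$, for each ground instance $\varphi\land\bigwedge_j\beta_j\to\bigvee_i\gamma_i$ of a rule in $\mathcal P\setminus\mathcal P_\top$, with head $g'$ if there is no $\beta_j$;
- **(B3)** $\beta\land\beta^g\to g'$, for each $\Sigma$-fact $\beta\ne\bot$.

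Given an interpretation $J$, let $J_g$ be the interpretation of the predicates of $\mathcal P$ that agrees with $J$ outside $\Sigma$ and satisfies

$$\beta\in J_g\iff\beta^g\notin J\qquad\text{for each $\Sigma$-fact }\beta.$$

**Lemma 10.** *Suppose that $\bot\notin J$ and $g'\notin J$. Then $J$ satisfies the block of $g$ if and only if*

1. *$g\notin J_g$;*
2. *$J_g$ satisfies $\mathcal P$; and*
3. *every $\Sigma$-fact in $J$ belongs to $J_g$.*

*Proof.* Rule (B1) says that $g^g\in J$, which is condition 1.

Since $g'\notin J$, a rule (B2) fails in $J$ iff $\varphi$ holds in $J$, every $\gamma_i^g$ is in $J$, and no $\beta_j^g$ is in $J$. Equivalently, $\varphi$ holds in $J_g$, no $\gamma_i$ is in $J_g$, and every $\beta_j$ is in $J_g$. This says that the original instance fails in $J_g$. Hence (B2) is condition 2.

Again since $g'\notin J$, the rules (B3) say that $\beta\in J$ implies $\beta^g\notin J$ for each $\Sigma$-fact $\beta\neq\bot$. As $\bot\notin J$, this is condition 3. ∎

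**Proof of Theorem 2.** Let $\alpha$ be a fact over the predicates of $\mathcal P$, possibly $\bot$. We show that $\mathcal P\cup\mathcal D$ has a model omitting $\alpha$ iff $\mathsf T(\mathcal P)\cup\mathcal D$ has a model omitting $\alpha'$.

Let $I$ be a model of $\mathcal P\cup\mathcal D$ with $\alpha\notin I$. With $\beta$ and $g$ ranging over $\Sigma$-facts, put

$$J=I\cup\{g'\mid g\in I\}\cup\{\beta^g\mid\beta\notin I\text{ or }g\in I\}.$$

Then $J$ includes $\mathcal D$ and omits $\bot$ and $\alpha'$, so it remains to check the blocks. If $g\in I$, then $J$ contains $g'$ and every $\beta^g$, so every head in the block of $g$ is true. If $g\notin I$, then $g'\notin J$ and $J_g=I$. The $\Sigma$-facts of $J$ are those of $I$, so all three conditions of Lemma 10 hold and the block is satisfied.

Conversely, let $J$ be a model of $\mathsf T(\mathcal P)\cup\mathcal D$ with $\alpha'\notin J$. Take $g=\alpha$ if $\alpha$ is a $\Sigma$-fact, and $g=\bot$ otherwise. In both cases $\bot\notin J$ and $g'\notin J$, so Lemma 10 applies. By conditions 2 and 3, and because $J_g$ agrees with $J$ outside $\Sigma$, the interpretation $J_g$ is a model of $\mathcal P\cup\mathcal D$. If $\alpha$ is a $\Sigma$-fact, then $\alpha\notin J_g$ by condition 1. Otherwise $\alpha=\alpha'\notin J$, and again $\alpha\notin J_g$.

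For the size bound, the rules generated for a predicate $R$ of arity $k$ have total size $O((k+1)|\mathcal P|)$. The factors $k+1$ sum to $O(|\mathcal P|)$ over $R\in\Sigma$. The bounds on time and arity are immediate from Definition 1. ∎

**Proof of Theorem 3.** Only item 2 can produce a head with several atoms, and it does so only when $m\ge2$. In a linear program $m\le1$, since $\bot$ occurs in no body except that of $\bot\to{}$. So $\mathsf T(\mathcal P)$ is datalog, and Theorem 2 applies. ∎

**Proof of Theorem 5.** All predicates of $\mathcal P$ other than $\bot$ are EDB in $\mathsf T(\mathcal P)$. The bodies in items 1, 2 and 3 therefore have $0$, $n$ and $1$ IDB atoms, respectively, and standard rules have at most one body atom. In a datalog program $n\le1$. So $\mathsf T(\mathcal P)$ is linear, and Theorem 2 applies. ∎

**Proof of Corollary 6.** Let $\mathcal P'$ be a rewriting of $\mathcal P$. Form $\mathsf T(\mathcal P')$, choosing its new predicates to be fresh also for $\mathcal P$ and its renamed predicates. Composing the two renamings shows that $\mathsf T(\mathcal P')$ is a rewriting of $\mathcal P$. (Data facts over predicates absent from $\mathcal P'$ match no rule of $\mathcal P'$ or $\mathsf T(\mathcal P')$ and can be set aside.) This rewriting is linear if $\mathcal P'$ is datalog, and datalog if $\mathcal P'$ is linear. ∎

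**Proof of Corollary 7.** Fact entailment for datalog is PTime-complete in data complexity and ExpTime-complete in combined complexity (Dantsin et al. 2001). Theorems 3 and 5 give polynomial-time reductions in both directions that leave the dataset unchanged. ∎

## B Proofs for Section 4

**Proof of Theorem 9.** Suppose that a rule in $\mathcal P\setminus\mathcal P_\top$ has a head predicate outside $\Sigma$. By Definition 8, it has exactly one head atom and no disjunctive body predicate. Its body does not contain $\bot$ either, so it belongs to $\mathcal P_0$.

Thus every rule to be transposed has all its head predicates in $\Sigma$, and item 2 is well defined. The rules of $\mathcal P_0$ are datalog, and weak linearity gives $m\le1$ for the others. Hence $\mathsf T_w(\mathcal P)$ is datalog.

Lemma 10 holds with the same proof when (B2) and condition 2 are restricted to the rules outside $\mathcal P_0$. In the proof of Theorem 2, both passages, from $I$ to $J$ and from $J$ to $J_g$, leave the predicates of $\mathcal P$ outside $\Sigma$ unchanged. They therefore preserve satisfaction of $\mathcal P_0$, and the rest of that proof, including the size bound, applies as written. ∎
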